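\documentclass[hidelinks,12pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, url}

\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{{\mbox{\bf R}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}

\title{Staked Pro-rata Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batched exchange that splits its output pro rata keeps arbitrage profits
small when all arbitrageurs know the external price, but can fail completely
when only one of them does. We introduce staked pro-rata games, in which each
player submits an order and a stake: the orders add up to a trade, and the
stakes buy pro-rata shares of it. We study a single sealed batch with $n$
risk-neutral players, a smooth concave pool, and a common, bounded external
price. If some player knows this price and may order the optimal trade then,
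whatever the others know, every equilibrium executes the optimal arbitrage. Up
to an arbitrarily small error, the pool also collects a fraction
$1-O(1/\sqrt n)$ of the expected value of that arbitrage, where the constant
depends only on the dispersion of the value. For arbitrary information and a
known bound on profits, we find exactly how much can be guaranteed across all
pools, as a function of what the players could earn by coordinating their
orders. Finally, we show that when knowledge of the optimal trade is spread
additively among the players, no voluntary mechanism with bounded positions
improves on the rate $1/\sqrt n$, for any smooth two-sided pool with curvature.
\end{abstract}

\section*{Introduction}
An automated market maker learns that prices have moved only when somebody
trades against it. The resulting payment to arbitrageurs, called
loss-versus-rebalancing~\cite{lvr}, is a basic cost of providing liquidity. One
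hope for batched exchanges is that they reduce this cost by making arbitrageurs
compete. Johnson, Diamandis, Evans, de Valence, and Angeris~\cite{prorata}
modeled such an exchange as a concave pro-rata game. They showed that $n$
arbitrageurs together earn only an $O(1/n)$ fraction of the available profit,
and left the optimal arbitrage problem for batched exchanges to future work.

Two obstacles separate this result from what a liquidity provider wants. First,
the profit that arbitrageurs give up is not paid out to the pool. They
overshoot, and leave a new mispricing behind. Second, the result assumes that
everybody knows the external price, while an arbitrageur's business is to know
it before others do. With one informed player, the pro-rata game can hand her
the entire profit, however large $n$ is.

The second obstacle is common to many designs. Batching at the post-trade
price~\cite{fmamm} and auctioning the right to arbitrage~\cite{amamm} both rely
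on competition among well-informed arbitrageurs. In a first-price auction, the
profit of a single informed bidder does not fall as uninformed bidders are
added~\cite{emw, latency}. Recent work on incentive compatible
batching~\cite{trilemma, otter} concerns traders who know their own valuations.
This leaves a basic question: must a pool pay an informed trader a constant
share of what her information is worth?

For the sale of a \emph{fixed} good, the answer is known to be no.
Du~\cite{du} showed that a seller facing many bidders can collect nearly the
full expected value of the good, whatever the bidders know. Brooks and
Du~\cite{bd, bdmean}, following the two-bidder solution of~\cite{bbm}, found the
optimal mechanism, which is itself a pro-rata game. A pool, however, does not
know what it should sell. The direction and size of the right trade are exactly
the private information in question, and if the pool quotes the expected price
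then no fixed trade has positive expected value. For the same reason, the
welfare guarantee of Brooks, Du, and Zhang~\cite{bdz} for markets with a supply
curve, which is the welfare attainable with no information, is zero here.

We will show that the players can be made to choose the trade and to pay for it
in the same batch. The mechanism needs no price oracle, does not need to know
who is informed, and settles each player using only her own message and two
sums.

\paragraph{This paper.} We define the staked pro-rata game, a one-shot game
among risk-neutral players with a common value, in~\S\ref{sec:game}. Theorem~1
covers the case where the players know enough to order the optimal trade. Every
equilibrium then orders it and, for values of bounded dispersion, pays all but
$O(1/\sqrt n)$ of its expected value in fees. Theorem~2 covers arbitrary
information when profits have a known bound. It shows that the optimal guarantee
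of Brooks and Du for a fixed good continues to hold when the bidders choose the
good, with the value of their best joint strategy in place of its mean.
In~\S\ref{sec:dex} we apply these results to batched exchanges and prove the
corresponding limits on general mechanisms (Theorem~3).
Appendix~\ref{app:iterated} extends Theorem~2 to gradient play on arbitrary
sequences of bounded prices.

\section{The staked pro-rata game}\label{sec:game}
Fix $n \ge 2$ and a compact convex set $K \subseteq \reals^m$ containing $0$. In
the \emph{staked pro-rata game}, player $i$ chooses an \emph{order} $x_i \in K$
and a \emph{stake} $z_i \ge 0$. With $X = \sum_i x_i$ and $Z = \sum_i z_i$, her
payoff is
\begin{equation}\label{eq:payoff}
U_i = a(Z)\big(z_i f(X) + \eps \mu_i\big) - z_i p(Z),
\qquad \mu_i = f(X) - f(X - x_i).
\end{equation}
Here $f(X)$ is the profit from the trade $X$. Each unit of stake buys a fraction
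$a(Z)$ of this profit at the price $p(Z)$. An order earns only a small multiple,
set by $\eps > 0$, of its marginal contribution $\mu_i$, as in the payments of
Groves~\cite{groves}. The pool collects the \emph{fee}
\[
R = Zp(Z).
\]
If we had $\eps = 0$ and $a(Z) = 1/Z$, the stakes would play the pro-rata game
of~\cite{prorata} with payout $f(X) - R$.

\paragraph{Assumptions.} The function $f: nK \to \reals$ is random. We assume
throughout that it is always concave and continuously differentiable, that
$f(0) = 0$, and that $|f|$ and $\|\nabla f\|$ are bounded by a constant $F$. The
main example is $f(t) = g(t) - ct$, where $g$ describes a pool and the external
price $c$ is a bounded random variable.

We call the pair $(a, p)$ a \emph{schedule}. We require that $a$ is positive and
nonincreasing with $(Z+\eps)a(Z) \le 1$, that $p \ge 0$, and that
$Zp(Z) \to \infty$ as $Z \to \infty$. Both functions are continuous and
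piecewise continuously differentiable on $\reals_+$, and primes denote right
derivatives.

\paragraph{Definitions.} Before acting, player $i$ observes a signal $s_i$. An
\emph{information structure} is any joint distribution of
$(f, s_1, \dots, s_n)$. A \emph{strategy} is a measurable map from a player's
signal to her order and stake. An \emph{equilibrium} is a collection of
strategies in which no player can raise her expected payoff by changing her own.
Mixed strategies are included, since we may append private random numbers to the
signals.

\paragraph{Benchmarks.} We compare the fee to two quantities,
\[
f^\star = \max_{t \in nK} f(t)
\qquad \text{and} \qquad
B = \sup\, \E f\big(x_1^\star(s_1) + \dots + x_n^\star(s_n)\big),
\]
where the supremum is over all order strategies $x_i^\star$ with values in $K$.
The first is the value of the optimal arbitrage. The second is the most the
players could earn from an ordinary pro-rata batch by agreeing on their
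strategies in advance. In particular, $B$ is at least what the best-informed
player would earn with the pool to herself.

We say the information is \emph{sufficient} if some order strategies achieve
$f(\sum_i x_i^\star) = f^\star$ almost surely. If $K$ always contains a
maximizer of $f$, this holds whenever some fixed player observes $f$, no matter
what the others observe. It also holds when the optimal trade is a sum of terms
in $K$, one known to each player.

\paragraph{Marginal contributions.} Let $D \ge 0$ be a constant such that, for
all orders and all realizations of $f$,
\begin{equation}\label{eq:D}
\sum_{i=1}^n \mu_i \le f(X) + D.
\end{equation}
One exists because $f$ is bounded. For nonnegative scalar orders, which is the
setting of~\cite{prorata}, we can take $D = 0$. Indeed, for $X > 0$, concavity
and $f(0) = 0$ give $f(X - x_i) \ge (1 - x_i/X)f(X)$, so $\mu_i$ is at most the
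pro-rata share $(x_i/X)f(X)$. Applying this to each coordinate, we can also take
$D = 0$ when $K \subseteq \reals_+^m$ and $f$ is a sum of concave functions of
one coordinate each.

\paragraph{Existence.} Choose $\bar z \ge \eps$ such that $Zp(Z) > 3F$ for all
$Z \ge \bar z$. A player with $z_i \ge \bar z$ receives
\[
U_i \le \frac{z_i}{Z}\big(3F - Zp(Z)\big) < 0,
\]
while the action $(0,0)$ pays zero. Equilibrium stakes are therefore almost
surely less than $\bar z$, and any equilibrium of the game restricted to
$K \times [0, \bar z]$ is an equilibrium of the full game.

Balder~\cite{balder} showed that a game has a mixed equilibrium if its action
sets are compact metric spaces, its payoffs are bounded, measurable, and
continuous in the actions, and the joint law of the signals is absolutely
continuous with respect to the product of its marginals. So an equilibrium
exists whenever, for example, the signals are independent or take finitely many
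values. Our bounds apply to all equilibria, with no such condition.

\subsection{Equilibrium conditions}\label{sec:conditions}
Every equilibrium satisfies two inequalities. First, for any order strategies
$x_i^\star$ with sum $X^\star$,
\begin{equation}\label{eq:orders}
\E[a(Z) f(X)] \ge \E[a(Z) f(X^\star)].
\end{equation}
Second, suppressing the argument $Z$,
\begin{equation}\label{eq:stakes}
\E\big[(na + (Z+\eps)a')f(X) + \eps D a'\big] \le \E[np + Zp'].
\end{equation}
We prove each by differentiating along a deviation. Since stakes are bounded,
all of the difference quotients are bounded, and we may differentiate under the
expectation.

\paragraph{Orders.} The quantity $X - x_i$ does not depend on $x_i$, so the
order of player $i$ affects her payoff only through the term
$(z_i + \eps)a(Z)f(X)$. For $0 < \tau \le \eps$, let her keep her stake and
change her order to
\[
x_i + \frac{\tau}{z_i + \eps}(x_i^\star - x_i).
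\]
This lies in $K$ and depends only on her signal. It cannot raise her expected
payoff, so the derivative at $\tau = 0$ satisfies
\begin{equation}\label{eq:order-foc}
\E\big[a(Z)\nabla f(X)^T(x_i^\star - x_i)\big] \le 0.
\end{equation}
Summing over $i$ and using
$f(X^\star) \le f(X) + \nabla f(X)^T(X^\star - X)$ gives~\eqref{eq:orders}.

\paragraph{Stakes.} Now let player $i$ keep her order and raise her stake by
$\tau$, whatever her signal. The derivative at $\tau = 0$ satisfies
\begin{equation}\label{eq:stake-foc}
\E\big[a f(X) + a'(z_i f(X) + \eps\mu_i) - p - z_i p'\big] \le 0.
\end{equation}
Summing over $i$, and using~\eqref{eq:D} and $a' \le 0$,
gives~\eqref{eq:stakes}.

\paragraph{Discussion.} The first argument adapts Radner's proof that
individually optimal decisions are jointly optimal in a concave
team~\cite{radner}. The second is the upward deviation used
in~\cite{bbm, du, bd}. The payoff~\eqref{eq:payoff} is designed so that both
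apply at once. Players hold different shares, which may be correlated with $f$
in any way. But each share is the product of a positive factor $z_i + \eps$ that
its owner knows and a factor $a(Z)$ common to everybody. The players therefore
choose their orders as a single team, even as they compete for the proceeds.

\subsection{Sufficient information}\label{sec:sufficient}
Our first schedule has parameters $k \ge 1$ and $0 < \zeta \le 1$, and is given
by
\begin{equation}\label{eq:power}
a(Z) = \frac{1}{Z + \zeta}, \qquad p(Z) = (Z+\zeta)^{k-1},
\end{equation}
with any $0 < \eps \le \zeta$ such that $\eps D \le \zeta^3$. (When $D = 0$ we
take $\eps = \zeta$.) When $\E f^\star > 0$, we define the \emph{dispersion} of
the arbitrage value as
\[
H = \E[\bar f \log \bar f], \qquad \bar f = f^\star / \E f^\star .
\]
This is zero for a constant $f^\star$, and is unchanged by rescaling $f^\star$.

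\paragraph{Theorem 1.} \emph{Suppose the information is sufficient and
$\E f^\star > 0$. Under the schedule~\eqref{eq:power}, every equilibrium has
$f(X) = f^\star$ almost surely, and}
\begin{equation}\label{eq:main1}
\E R \ge (1-\zeta)V - \zeta, \qquad \text{where} \quad
V = \frac{n-1}{n-1+k}\, e^{-H/k}\, \E f^\star .
\end{equation}

The error $\zeta$ can be taken as small as we like. The choice $k = \sqrt{n-1}$,
which uses no knowledge of the distribution of $f$, gives
\begin{equation}\label{eq:rate}
V \ge \left(1 - \frac{k}{n-1} - \frac{H}{k}\right)\E f^\star
= \left(1 - \frac{1+H}{\sqrt{n-1}}\right)\E f^\star .
\end{equation}
We will first show that the trade is optimal, then that the total stake is
large, and then bound the fee.

\paragraph{Optimality of the trade.} Apply~\eqref{eq:orders} to strategies with
$f(X^\star) = f^\star$. This gives $\E[a(Z)(f^\star - f(X))] \le 0$. Since
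$a > 0$ and $f(X) \le f^\star$, we have $f(X) = f^\star$ almost surely.

\paragraph{Total stake.} Write $W = Z + \zeta$ and $w = (\E W^k)^{1/k}$. The
schedule satisfies
\[
na + (Z+\eps)a' \ge \frac{n-1}{W}, \qquad \eps D a' \ge -\zeta, \qquad
np + Zp' \le (n-1+k)W^{k-1}.
\]
Since $f(X) = f^\star \ge 0$ and $\E W^{k-1} \le w^{k-1}$,
inequality~\eqref{eq:stakes} implies
\begin{equation}\label{eq:power-foc}
(n-1)\,\E[f^\star/W] \le (n-1+k)w^{k-1} + \zeta .
\end{equation}
The left side could be small if $W$ were large exactly when $f^\star$ is, as
happens when an informed player stakes more on good trades. The dispersion
limits this effect. Let $\tilde\E$ denote expectation under the probability
measure with density $\bar f$. By Jensen's inequality,
\[
k\,\tilde\E \log W - H = \tilde\E \log (W^k/\bar f)
\le \log \E W^k = k \log w,
\]
and, by Jensen's inequality again,
\[
\E[\bar f/W] = \tilde\E[1/W] \ge \exp(-\tilde\E\log W) \ge e^{-H/k}/w .
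\]
Substituting this in~\eqref{eq:power-foc} gives $V \le w^k + \zeta w$.

\paragraph{The fee.} We have $R = W^k - \zeta W^{k-1}$, so
$\E R \ge w^k - \zeta w^{k-1}$. Note that $w + w^{k-1} \le 1 + w^k$, because
$(w-1)(w^{k-1}-1) \ge 0$. If $w^k \le V$, then
\[
\E R \ge V - \zeta(w + w^{k-1}) \ge V - \zeta(1+V).
\]
If instead $w^k > V$, then
$\E R \ge w^k - \zeta(1+w^k) \ge (1-\zeta)V - \zeta$. This
proves~\eqref{eq:main1}.

\subsection{Arbitrary information}\label{sec:arbitrary}
In general the players may be unable to find the optimal trade, and their best
strategies may sometimes lose money. We then compare the fee to $B$.
(Appendix~\ref{app:pooled} shows that we cannot compare it to the value of their
pooled signals.) For a parameter $r > 0$, define
\[
P_j = e^{-r}\sum_{l=0}^j \frac{r^l}{l!}, \qquad
\delta = \frac{n}{r}P_n - P_{n-1}.
\]

\paragraph{Theorem 2.} \emph{For every $r, \eps > 0$ there is a schedule,
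depending only on $n$, $r$, and $\eps$, with the following property. Under any
information structure in which $f \le 1$ always, every equilibrium satisfies}
\begin{equation}\label{eq:main2}
(1+\eps)\,\E R \ge \frac{n}{r}B - \delta - \eps\left(1 + \frac{1+D}{r}\right).
\end{equation}

The condition $f \le 1$ says that a bound on the profit is known, and takes this
bound as the unit of account. We give two consequences before the proof.

\paragraph{Consequences.} Take $r = n/(1-\eta)$ with $0 \le \eta < 1$. Then
$\delta \le P_n - P_{n-1} = e^{-r}r^n/n!$. Using Stirling's bound and
$\eta/(1-\eta) + \log(1-\eta) \ge \eta^2/2$, we get
\[
\E R \ge (1-\eta)B - \frac{e^{-n\eta^2/2}}{\sqrt{2\pi n}} - O(\eps).
\]
In particular, the schedule with $r = n$ loses at most
$1/\sqrt{2\pi n} + O(\eps)$ under every information structure.

Next, $P_n$ decreases continuously from $1$ to $0$ as $r$ increases. For
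$0 < \beta < 1$, we may therefore define the continuous function
\begin{equation}\label{eq:rho}
\rho_n(\beta) = P_{n-1}, \qquad \text{where $r$ solves } P_n = \beta .
\end{equation}
With this $r$, inequality~\eqref{eq:main2} gives
$\E R \ge \rho_n(\beta) - O(\eps)$ whenever $B \ge \beta$. We will see
in~\S\ref{sec:limits} that $\rho_n(\beta)$ cannot be replaced by any larger
number.

\paragraph{The schedule.} We adapt the proportional auction of Brooks and
Du~\cite{bd, bdmean}. Let $S$ be a sum of $n$ independent exponential variables
with mean one, and let $\varphi(y) = r^n y^{n-1}e^{-ry}/(n-1)!$ be the density
of $S/r$. The standard identities $\Prob(S > r) = P_{n-1}$ and
$\E[S\,1_{S>r}] = nP_n$ show that
\[
\delta = \int_0^\infty (y-1)_+\,\varphi(y)\,dy .
\]
Define $b(Z) = \min\{1, 1/Z\}$, with $b(0) = 1$, and
\[
h(Z) = r\int_0^1 \big(\delta + \eps - (uZ-1)_+\big)u^{n-1}e^{rZ(1-u)}\,du .
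\]
The schedule is
\[
a = \frac{b}{1+\eps}, \qquad p = \frac{h - 1 + b}{1+\eps},
\]
so that $(1+\eps)R = Zh - (Z-1)_+$. Substituting $y = uZ$ in the definition of
$h$ gives
\begin{equation}\label{eq:h}
Z\varphi(Z)h(Z) = r\int_0^Z \big(\delta + \eps - (y-1)_+\big)\varphi(y)\,dy .
\end{equation}
The function $h$ is continuously differentiable, near zero by its definition and
elsewhere by~\eqref{eq:h}. Differentiating~\eqref{eq:h}, and using
$(Z\varphi)' = (n - rZ)\varphi$, we find
\begin{equation}\label{eq:ode}
nh + Zh' = r\big((1+\eps)R + \delta + \eps\big).
\end{equation}

\paragraph{Validity.} The requirements on $a$ are immediate. To check those on
$p$, view $R$ as a function of $Z$. From~\eqref{eq:h},
\begin{equation}\label{eq:valid}
(1+\eps)(\varphi R)' = \varphi\cdot
\left(r(\delta+\eps) - \Big(n - \frac{n-1}{Z}\Big)1_{Z \ge 1}\right).
\end{equation}
The factor in parentheses is nonincreasing, so $\varphi R$ first rises and then
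possibly falls. It starts at zero and, by~\eqref{eq:h}, tends to
$r\eps/(1+\eps) > 0$. Hence $R \ge 0$ and $p \ge 0$. Since $\varphi \to 0$, we
also have $R \to \infty$.

\paragraph{The fee.} Multiply~\eqref{eq:stakes} by $1+\eps$. Because
$f(X) \le 1$ and $-1 \le b' \le 0$, we obtain
\[
\E[nbf(X) + Zb'] - \eps(1+D) \le \E[n(h - 1 + b) + Zh' + Zb'].
\]
The terms $Zb'$ cancel, and~\eqref{eq:ode} gives
\begin{equation}\label{eq:almost}
n\,\E[bf(X) + 1 - b] \le r\big((1+\eps)\E R + \delta + \eps\big) + \eps(1+D).
\end{equation}
Now take any order strategies, with sum $X^\star$. By~\eqref{eq:orders}, and
since $b \le 1$ and $f(X^\star) \le 1$,
\[
\E[bf(X) + 1 - b] \ge \E[bf(X^\star) + 1 - b] \ge \E f(X^\star).
\]
The left side of~\eqref{eq:almost} is therefore at least $nB$, which
proves~\eqref{eq:main2}.

\section{Batched decentralized exchanges}\label{sec:dex}
We now turn the staked game into an exchange and compare it with other ways of
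running one.

\paragraph{Pools.} A constant function market maker pays $g(t)$ of asset~2 for
$t$ of asset~1, where the forward exchange function $g$ is concave and
$g(0) = 0$. Negative $t$, when allowed, is a trade in the other direction. Every
player values asset~1 at the external price $c$, in units of asset~2, so the
profit from a trade is $f(t) = g(t) - ct$.

\paragraph{Mechanisms.} In a general \emph{mechanism}, the players send messages
from arbitrary sets. The messages determine, possibly at random, an amount $q_i$
of asset~1 that player $i$ tenders and an amount $y_i$ of asset~2 that she
receives. Her payoff is $U_i = y_i - cq_i$, which we take to be integrable in
equilibrium. Both amounts may have either sign, so fees, rebates, and trades
between players are allowed. We make two restrictions. Participation is
voluntary: each player has a message that ensures $q_i = y_i = 0$. Positions are
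bounded: $|q_i| \le \bar q$ for some constant $\bar q$.

The net amount $Q = \sum_i q_i$ is traded with the market maker. What remains
after paying the players is the pool's \emph{surplus}, $g(Q) - \sum_i y_i$,
which goes to the liquidity providers. By definition,
\begin{equation}\label{eq:accounting}
f^\star - \text{surplus} = \sum_{i=1}^n U_i + \big(f^\star - f(Q)\big).
\end{equation}
An expected surplus close to $\E f^\star$ thus means both that the arbitrageurs
earn little and that the trade is close to optimal.

\paragraph{Plain batching.} The pro-rata exchange of~\cite{prorata} has
$q_i = x_i \ge 0$ and $y_i = (x_i/X)g(X)$, so its surplus is always zero. With
private information it need not limit profits either. Suppose $\E c \ge g'(0)$,
while $c < g'(0)$ with positive probability. Let player~1 observe $c$ and the
others observe nothing. Since $g(X)/X \le g'(0)$, an uninformed order $x_i$
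earns at most $x_i(g'(0) - \E c) \le 0$ in expectation. It is therefore an
equilibrium for the uninformed players to stay out, and for player~1 to take all
of $f^\star$.

\subsection{Arbitrage with stakes}
The staked game is the mechanism with
\[
q_i = a(Z)(z_i X + \eps x_i), \qquad
y_i = a(Z)\big(z_i g(X) + \eps(g(X) - g(X - x_i))\big) - z_i p(Z).
\]
Its outcome does not depend on the sequence in which messages arrive. Its
positions are bounded by a constant that depends only on $n$ and $K$.

\paragraph{Surplus.} The executed trade is $Q = \lambda X$, where
$\lambda = (Z+\eps)a(Z) \le 1$. The price $c$ cancels from~\eqref{eq:D}, so that
inequality also holds with $g$ in place of $f$. Since
$\lambda g(X) \le g(\lambda X)$,
\[
\text{surplus} \ge R - \eps a(0) D .
\]
With nonnegative orders, the surplus is always at least the fee. With signed
orders, the correction is at most $\zeta^2$ in Theorem~1 and at most $\eps D$ in
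Theorem~2. Both theorems therefore bound the expected surplus, with errors that
can be made arbitrarily small.

\paragraph{Multiple identities.} With nonnegative orders, a player gains nothing
by sending several messages. Merging two messages with orders $x$ and $\tilde x$
changes neither $X$, $Z$, nor her total stake, and concavity gives
\[
\big(f(X) - f(X-x)\big) + \big(f(X) - f(X-\tilde x)\big)
\le f(X) - f(X - x - \tilde x).
\]
The merged order might leave $K = [0, \bar x]$. Provided $K$ always contains a
maximizer of $f$ over $\reals_+$, reducing it to $\bar x$ does not lower $f(X)$
or her payoff.

\paragraph{Both directions.} Nonnegative orders also suffice when the direction
of the arbitrage is unknown. Let $g_1$ and $g_2$ be the forward exchange
functions for the two directions, take $K \subseteq \reals_+^2$, and set
\[
f(t_1, t_2) = \big(g_1(t_1) - ct_1\big) + \big(cg_2(t_2) - t_2\big).
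\]
Then $D = 0$. We settle each direction as above and charge the fee once. The
market maker accepts the sum of the two trades, since concavity gives
$g(t) + g(u) \le g(t+u)$ for $u \le 0 \le t$.

\paragraph{Loss-versus-rebalancing.} Suppose that some player observes $c$, that
$K$ contains the optimal trade, and that we use the schedule~\eqref{eq:power}
with nonnegative orders and $\eps = \zeta$. Then $\lambda = 1$. By Theorem~1,
the market maker makes exactly the trade that this player would have made with
no competition. She would have earned $\E f^\star$ from it. All players together
now earn at most
\[
\frac{1+H}{\sqrt{n-1}}\,\E f^\star
\]
in expectation, when $k = \sqrt{n-1}$ and $\zeta \to 0$. The other $n-1$ players
need no information for this to hold.

For small, approximately Gaussian price moves in a pool without trading fees,
$f^\star$ is close to a multiple of a squared standard normal variable, whose
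dispersion is about $0.73$. At this dispersion, $V/\E f^\star$ exceeds $0.84$
for $n = 100$ and $k = 9$, and exceeds $0.98$ for $n = 10^4$ and $k = 85$.

\subsection{Limits of any mechanism}\label{sec:limits}
The next result applies even to mechanisms that are tailored to the information
structure, and even to their best equilibria.

\paragraph{Theorem 3.} \emph{Consider voluntary mechanisms with bounded
positions and $n \ge 2$ players.}
\begin{enumerate}
\item[(a)] \emph{Let $0 < \beta < 1$ and $\rho > \rho_n(\beta)$. There are a
pool and an information structure, with $K = [0,1]$, $f \le 1$, and
$B \ge \beta$, for which every equilibrium of every mechanism has expected
surplus at most $\rho$.}
\item[(b)] \emph{Let $K = [-\ell, \ell]$ with $\ell > 0$, and let $g$ be any
pool that is twice continuously differentiable on a neighborhood of $nK$, with
$g''(0) < 0$. For every $\bar q$ there is a sufficient information structure,
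with $\E f^\star > 0$ and $H \le 2$, for which every equilibrium of every
mechanism with positions bounded by $\bar q$ has expected surplus at most}
\[
\left(1 - \frac{1}{2\sqrt n}\right)\E f^\star .
\]
\end{enumerate}

Part~(a) and Theorem~2 show that $\rho_n$ is exactly the supremum of the
guarantees that hold across all pools. The instance in part~(a) is essentially
the fixed-good instance of Brooks and Du~\cite{bd, bdmean}. Its role is to show
that, in the worst case, having to discover the trade costs nothing extra.

Part~(b) applies, for example, to a constant product pool without trading fees.
Together with~\eqref{eq:rate}, it shows that the fraction of $\E f^\star$ that
must be lost, over sufficient information structures with $H \le 2$, lies
between $1/(2\sqrt n)$ and $3/\sqrt{n-1}$, up to the arbitrarily small error in
Theorem~1. Both parts follow from a lower bound on the players' payoffs, which
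we derive as in~\cite{bd}.

\paragraph{Information rents.} Let the signals be independent exponential
variables with mean one, and let $S$ be their sum. Suppose $c = c(s)$ is bounded
and Lipschitz, with right partial derivatives $\partial_i c$. Fix an equilibrium
and consider the following deviation by player $i$. If $s_i < \tau$ she stays
out, and otherwise she acts as if her signal were $s_i - \tau$.

Let $e_i$ be the $i$th unit vector. Conditional on $s_i \ge \tau$, the vector
$s - \tau e_i$ has the same law as $s$. The deviation therefore pays
$e^{-\tau}\E[y_i - c(s + \tau e_i)q_i]$, where $(q_i, y_i)$ is the equilibrium
outcome at $s$. This is at most $\E U_i$, so
\[
(e^\tau - 1)\,\E U_i \ge \E\big[(c(s) - c(s + \tau e_i))\,q_i\big].
\]
Divide by $\tau$ and let $\tau \to 0$. Bounded convergence gives
$\E U_i \ge -\E[q_i\,\partial_i c]$, and so, by~\eqref{eq:accounting},
\begin{equation}\label{eq:rent}
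\E[\text{surplus}] \le
\E\Big[g(Q) - cQ + \sum_{i=1}^n q_i\,\partial_i c\Big].
\end{equation}

\paragraph{A limit order.} To prove~(a), use continuity to pick
$\theta \in (\beta, 1)$ with $\rho_n(\beta/\theta) \le \rho$, and let $r$ solve
$P_n = \beta/\theta$. Let $g$ be a nondecreasing, concave, continuously
differentiable function with $g(t) \le \min\{t, 1\}$ everywhere and $g(t) = t$
for $t \le \theta$. Set $c = (1 - e^{S-r})_+$. Then $f \le 1$, and
\[
\E[1 - c] = \Prob(S > r) + e^{-r}\int_0^r \frac{u^{n-1}}{(n-1)!}\,du = P_n .
\]
The constant trade $\theta$ thus shows that $B \ge \theta P_n = \beta$.

When $S < r$ we have $\partial_i c = c - 1$, so the integrand in~\eqref{eq:rent}
is $g(Q) - Q \le 0$. When $S \ge r$ we have $c = \partial_i c = 0$, so it is
$g(Q) \le 1$. The expected surplus is at most
$\Prob(S \ge r) = P_{n-1} \le \rho$.

\paragraph{A curved pool.} To prove~(b), write $\kappa = -g''(0)$. For a small
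$\sigma > 0$, let $\Lambda = \sigma^{-1/2}$ and define
\[
x_i^\star = \sigma\left(\frac1n + \frac{\min\{s_i, \Lambda\} - 1}{\sqrt n}\right),
\qquad X^\star = \sum_{i=1}^n x_i^\star, \qquad c = g'(X^\star).
\]
All limits below are as $\sigma \to 0$, with $n$, $g$, and $\bar q$ fixed. We
have $x_i^\star = O(\sqrt\sigma)$ uniformly in the signals, so
$x_i^\star \in K$ for small $\sigma$. Since $X^\star$ maximizes $f$, the
information is sufficient.

Let $\nu = -g''(X^\star)\sigma/\sqrt n$. Then $\partial_i c = -\nu$, except on
the event $s_i \ge \Lambda$, where it is zero. This event has probability
$e^{-\Lambda} = o(\sigma^2)$. Writing $\psi(v) = \sup_t\,(g(t) - vt)$, we have
$f^\star = \psi(c)$, and~\eqref{eq:rent} gives
\[
\E[\text{surplus}] \le \E[g(Q) - (c+\nu)Q] + o(\sigma^2)
\le \E\,\psi(c + \nu) + o(\sigma^2).
\]
The error depends on the mechanism only through $\bar q$.

By Taylor expansion, $\psi(g'(0) - u) = (1+o(1))u^2/(2\kappa)$ as $u \to 0$.
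Also, uniformly in the signals,
\[
g'(0) - c = (1+o(1))\,\kappa X^\star, \qquad
\nu = (1+o(1))\,\kappa\sigma/\sqrt n .
\]
The ratio $X^\star/\sigma$ converges to $\xi = 1 + (S-n)/\sqrt n$, which has
mean one and variance one. Its absolute value is at most $1 + \sqrt n + S$, so
dominated convergence gives
\[
\frac{2\,\E f^\star}{\kappa\sigma^2} \to \E\xi^2 = 2, \qquad
\frac{2\,\E\psi(c+\nu)}{\kappa\sigma^2} \to
\E\Big(\xi - \frac{1}{\sqrt n}\Big)^2 = 2 - \frac{2}{\sqrt n} + \frac1n .
\]
The ratio of these limits is $1 - 1/\sqrt n + 1/(2n)$, which is strictly less
than $1 - 1/(2\sqrt n)$. The bound on the surplus follows for small $\sigma$.

It remains to bound the dispersion. The third and fourth moments of $\xi - 1$
are $2/\sqrt n$ and $3 + 6/n$, so $\E\xi^4 = 10 + 8/\sqrt n + 6/n < 20$. By
Jensen's inequality,
\[
H \le \log \E\bar f^{\,2} \to \log(\E\xi^4/4) < \log 5 < 2,
\]
which completes the proof.

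\section{Conclusion}
Adding one sum to a pro-rata batch separates choosing a trade from owning it.
When the players know enough to find the optimal arbitrage, every equilibrium
finds it, and competition for shares pays most of its value to the pool as $n$
grows. With arbitrary information and bounded profits, staked games approach the
best guarantee that holds across all pools.

These results concern one sealed, uncensored batch. The players are risk
neutral, have no budget constraints, and have no other interest in the pool's
price. The last assumption matters most when $\eps$ is small, since a player
without a stake then has only a weak reason to order well. It would be useful to
know what survives with budgets, or with a long-lived informed player who can
withhold her information to discourage others from staking. Our lower bounds use
dispersed information, and we have not determined the best rate when a single
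player knows the price exactly.

\appendix
\section{Iterated play}\label{app:iterated}
The guarantee of Theorem~2 also holds for players who have no prior and simply
follow their payoff gradients.

\paragraph{Setup.} The game of~\S\ref{sec:arbitrary} is played for $T$ rounds.
The functions $f$ and the signals form an arbitrary sequence. We assume only
that the signals come from a fixed finite set, and that each $f$ is at most $1$
and meets the assumptions of~\S\ref{sec:game} with the same $F$ and $D$. Each
player stores an order and a stake for each value of her signal, all initially
zero. After a round she learns $f$, $X$, and $Z$, and updates the pair she used
by
\[
x_i^+ = \mathrm{proj}_K\big(x_i + \gamma\, a(Z)\nabla f(X)\big), \qquad
z_i^+ = (z_i + \gamma\, d_i)_+ .
\]
Here $\gamma = 1/\sqrt T$, and $d_i$ is the right derivative of $U_i$ in $z_i$,
which is the integrand in~\eqref{eq:stake-foc}. The step in $x_i$ is along her
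payoff gradient, divided by $z_i + \eps$.

\paragraph{Result.} Let $\E$ denote the average over rounds, so that $B$ is the
best average profit of fixed order strategies in hindsight.
Then~\eqref{eq:main2} holds with an additional error of $O(1/\sqrt T)$. The
constant depends on the parameters of the game and the number of signals, but
not on the sequence.

\paragraph{Proof.} The proof of Theorem~2 used the equilibrium only
through~\eqref{eq:order-foc} and~\eqref{eq:stake-foc}, so it is enough to
establish these up to $O(1/\sqrt T)$. As in~\cite{zinkevich}, projection onto
$K$ gives
\[
2\gamma\, a(Z)\nabla f(X)^T(x_i^\star - x_i) \le
\|x_i - x_i^\star\|^2 - \|x_i^+ - x_i^\star\|^2 + \gamma^2F^2 .
\]
The squared distances telescope over the rounds in which player $i$ sees a given
signal. Summing over signals and dividing by $2\gamma T$
gives~\eqref{eq:order-foc}, up to $O(1/\sqrt T)$.

Similarly, $\gamma d_i \le z_i^+ - z_i$ telescopes to give~\eqref{eq:stake-foc},
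up to $O(1/\sqrt T)$, provided the stakes are bounded independently of $T$. To
see that they are, recall that $\varphi R$ has a positive limit, so
$p = R/Z \to \infty$. By~\eqref{eq:valid},
\[
Zp' = (r - n/Z)R + O(1),
\]
so $p' > 0$ for large $Z$. The terms of $d_i$ that involve $a$ and $a'$ are
bounded, since $a$, $|a'|$, and $Z|a'|$ are at most $1$. Hence $d_i$ is negative
when $Z$ exceeds some constant $Z_0$, and is at most some constant $C > 0$
otherwise. No stake can then exceed $Z_0 + C$.

\section{Pooled information}\label{app:pooled}
Sufficiency cannot be weakened to the condition that the signals jointly
determine the price. Let $s_1$ and $s_2$ be independent fair bits, and give the
other players no information. For a small $u > 0$, let $c = g'(0) - u$ when the
bits agree and $c = g'(0) + u$ when they differ. The pooled signals reveal $c$,
and $\E f^\star > 0$.

Take any mechanism that has an equilibrium when the price has this distribution
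and nobody receives a signal. Each bit alone is independent of $c$, so these
strategies remain an equilibrium when the bits are observed. In this equilibrium
$Q$ is independent of $c$, and every player has a nonnegative expected payoff.
By~\eqref{eq:accounting} and the concavity of $g$,
\[
\E[\text{surplus}] \le \E[g(Q) - cQ] = \E[g(Q) - g'(0)Q] \le 0 .
\]
No such mechanism guarantees a positive fraction of the value of the pooled
signals in every equilibrium.

\end{document}
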